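# Sums of many linear ratios over the semidefinite cone: A fixed-parameter approximation scheme

Claude

*Autonomous unpublished manuscript*

**Abstract.** We minimize a sum of $p$ ratios $\operatorname{tr}(A_iX)/\operatorname{tr}(B_iX)$, with $A_i,B_i$ positive definite, over positive semidefinite matrices subject to $m$ linear inequalities. An FPTAS is known when $p+m$ is fixed. We let $p$ be arbitrary and parametrize by the dimension $r$ of the span of the $B_i$. Suppose that $m$ is fixed, or that a rational positive definite feasible matrix is given. We compute a $(1+\epsilon)$-approximate solution in time $(2r/\epsilon)^{O(r^2\log 2r)}N^{O(1)}$, where $N$ is the input length and the degree in $N$ depends on neither $p$ nor $r$. Under the same assumption, the factor $(1+\epsilon)r$ is achieved in polynomial time with no restriction on $r$.

*Keywords:* Fractional programming; Semidefinite programming; Sum of ratios; Fixed-parameter approximation; FPTAS

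## 1. Introduction

We study the problem

$$\text{(FSDP)}\quad v:=\inf_{0\ne X\in\Omega}\ g(X):=\sum_{i=1}^p\frac{\operatorname{tr}(A_iX)}{\operatorname{tr}(B_iX)},\qquad \Omega:=\{X\succeq0\mid \operatorname{tr}(C_jX)\le d_j,\ j=1,\dots,m\}.$$

The matrices are symmetric of order $n$, with $A_i,B_i\succ0$, and $\Omega$ contains a nonzero matrix. The data are rational, of total encoding length $N$. For $\epsilon\in(0,1]$, a feasible $X$ is *$(1+\epsilon)$-approximate* if $g(X)\le(1+\epsilon)v$.

Diagonal data give the sum-of-linear-ratios problem over a polyhedron, which is NP-hard even with two ratios [6,10]. For that problem with $p$ fixed, Depetrini and Locatelli [5] gave a fully polynomial time approximation scheme (FPTAS). Mittal and Schulz [11] gave one for a broad class of functions of a fixed number of linear forms. Xia, Wang and Wang [13] introduced (FSDP), applied it to Rayleigh quotients and total least squares, and extended [5] to an FPTAS for fixed $p+m$.

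In these schemes the degree of the running time grows with the number of ratios or forms. The same is true of the real algebraic method of Grigoriev and Pasechnik [7], which can test $g(X)\le\theta$ for solvability exactly when $p+m$ is fixed. For the related problem of linear programming with violations, Aronov and Har-Peled [1] obtained a near-linear approximation scheme, but it needs a fixed number of variables.

In this paper $p$ and $n$ are arbitrary, and the parameter is

$$r:=\dim\operatorname{span}\{B_1,\dots,B_p\}\le p .$$

Since semidefinite feasibility is not known to be decidable in polynomial time, we assume one of the following:

- **(A1)** $m$ is fixed;
- **(A2)** a rational positive definite matrix in $\Omega$ is part of the input;
- **(A3)** all $A_i,B_i,C_j$ are diagonal.

Our main result, Theorem 3.8, computes a $(1+\epsilon)$-approximate solution in time

$$(2r/\epsilon)^{O(r^2\log 2r)}\,N^{O(1)}.\tag{1}$$

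The degree in $N$ is an absolute constant under (A2) or (A3), and depends only on $m$ under (A1). Thus (1) is an FPTAS for each fixed $r$, and the problem is moreover fixed-parameter approximable in $r$. For constant $\epsilon$, the time stays polynomial up to $r=O(\sqrt{\log N}/\log\log N)$.

Under the same assumptions we prove three more results.

- The factor $(1+\epsilon)r$ is achieved in polynomial time for every $r$ (Theorem 3.4).
- In (1), any of the $B_i$ may be replaced by the corresponding $A_i$ when computing $r$ (Theorem 3.9).
- If the $B_i$ are given as nonnegative combinations of $k$ positive definite matrices, the time is $(28/\epsilon)^k(N/\epsilon)^{O(1)}$ (Theorem 3.10). One can always take $k=p$.

The exponent of $1/\epsilon$ in (1) can be larger than that of a grid method, and we do not claim that it is optimal. The gain is in the dependence on $N$. A direct grid on the values of the denominators has a number of cells that depends on $p$ and on the bit length, raised to a power that grows with $r$. We avoid such a grid. A dual solution of a convex relaxation tells us at which scale to look for an $\Omega(1/r)$ share of the remaining optimal value. The ratios found there are combined into one, and the process is repeated.

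Section 2 reformulates sums of block Rayleigh quotients as (FSDP). Section 3 develops the algorithms, and Section 4 concludes.

## 2. FSDP reformulation of sums of block Rayleigh quotients

For $\ell\ge1$ consider

$$\text{(BRQ)}\quad\min_{0\ne V\in\mathbb R^{n\times\ell}}\ \sum_{i=1}^p\frac{\operatorname{tr}(V^TA_iV)}{\operatorname{tr}(V^TB_iV)}.$$

Its relaxation is (FSDP) with $\Omega=\{X\succeq0\mid\operatorname{tr}X=1\}$, which satisfies (A1) and (A2). Tightness for $\ell=1$, $p=2$ is shown in [13, Theorem 2.1]. The rank reduction of Barvinok [3] and Pataki [12] shows that only $r$ matters.

**Theorem 2.1.** *If $(\ell+1)(\ell+2)/2>r$, then (BRQ) and its relaxation have the same optimal value.*

**Proof.** The matrix $VV^T/\operatorname{tr}(VV^T)$ is feasible for the relaxation and has the same objective value as $V$.

Conversely, let $X=WW^T$, where $W$ has $h>\ell$ independent columns. Since $h(h+1)/2>r$, there is a symmetric $\Delta\ne0$ with $\operatorname{tr}(W^TB_iW\Delta)=0$ for all $i$. It is indefinite because $W^TB_1W\succ0$. Hence the numbers $t$ with $I+t\Delta\succeq0$ form a compact interval containing $0$.

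Along $W(I+t\Delta)W^T$ all denominators are constant, so $g$ is affine in $t$. One endpoint therefore gives a nonzero matrix of smaller rank and no larger value. Repeat until the rank is at most $\ell$. □

So, under this condition, the value of (BRQ) can be approximated in time (1) for any number of quotients.

## 3. A fixed-parameter approximation scheme

Write $a_i(X)=\operatorname{tr}(A_iX)$, $b_i(X)=\operatorname{tr}(B_iX)$, $f_i=a_i/b_i$ and $g_I=\sum_{i\in I}f_i$. A *linear function* is a map $X\mapsto\operatorname{tr}(QX)$ with $Q$ symmetric. Let

$$K:=\operatorname{cl}\{X/\operatorname{tr}X\mid 0\ne X\in\Omega\}.$$

This set is compact and convex. Using $\lambda_{\min}(A)\ge\det A/(\operatorname{tr}A)^{n-1}$ for $A\succ0$, we compute an integer $\kappa\ge2$ of polynomial length with

$$\kappa^{-1}\le a_i,b_i\le\kappa\quad\text{on }K.$$

As $g$ is invariant under scaling, $v=\min_Kg\in[\kappa^{-2},p\kappa^2]$. We fix a minimizer $X^*\in K$, and a star denotes a value at $X^*$.

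### 3.1. The single-ratio oracle

We access $\Omega$ only through the following *oracle*. Given a rational linear function $c$ and a rational $\delta>0$, it returns a nonzero $X\in\Omega$ with $c(X/\operatorname{tr}X)\le\min_Kc+\delta$. It also supplies the entries of $X/\operatorname{tr}X$ to any requested number of digits.

**Lemma 3.1.** *Under (A1), (A2) or (A3), the oracle runs in polynomial time. The degree depends only on $m$ under (A1), and is absolute otherwise.*

**Proof.** For (A1) we use [7, Theorem 1.2 and Remark 1.3]. Let $q:\mathbb R^h\to\mathbb R^k$ be a quadratic map and $P$ a polynomial of degree $d$, both with integer coefficients. A real algebraic zero of $P\circ q$, if there is a real zero, can be computed in $(dh)^{O(k)}$ operations on integers whose length is $(dh)^{O(k)}$ times that of the input. Its coordinates can be approximated in polynomial time.

Take variables $V\in\mathbb R^{n\times n}$ and $s_0,\dots,s_m,u\in\mathbb R$. For a rational $\theta$ put

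$$q_0=c(VV^T)-\theta\operatorname{tr}(VV^T)+s_0^2,\qquad q_j=\operatorname{tr}(C_jVV^T)+s_j^2-d_j\quad(1\le j\le m),$$

and $q_{m+1}=\operatorname{tr}(VV^T)$, $q_{m+2}=u$. The zeros of $\sum_{j=0}^mq_j^2+(q_{m+1}q_{m+2}-1)^2$ give exactly the nonzero $X=VV^T\in\Omega$ with $c(X/\operatorname{tr}X)\le\theta$. Bisection on $\theta$ implements the oracle.

For (A2), let $X_0$ be the given matrix. Choose a rational $S\ge1/\operatorname{tr}X_0$ of polynomial length with $Sd_j\ge\|C_j\|$ whenever $d_j>0$. Let

$$T=\{(Y,s)\mid Y\succeq0,\ \operatorname{tr}Y=1,\ \operatorname{tr}(C_jY)\le sd_j\ \forall j,\ 0\le s\le S\}.$$

Its points with $s>0$ are dense in $T$ and project onto $\{X/\operatorname{tr}X\mid0\ne X\in\Omega\}$.

Linear programming finds a relative interior point of the polyhedron defined by the linear constraints of $T$. Move slightly towards it from $(X_0,1)/\operatorname{tr}X_0$. This gives the center of a ball in $T$, relative to its affine hull, of radius $2^{-N^{O(1)}}$. The ellipsoid method [8, Chapter 4] now finds a nearly optimal rational point of $T$. A small move towards the center ensures $s>0$, and we return $Y/s$.

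For (A3), restrict $\Omega$ to diagonal matrices, which does not change $v$. Then $T$, with $S$ as above but without the condition involving $X_0$, is a polytope. Linear programming finds an optimal point and a point with $s>0$, and we mix them. □

Every solution computed below is a convex combination $\sum_h\omega_hX_h/\operatorname{tr}X_h$ of polynomially many normalized oracle outputs, with rational weights. Dividing it by $\sum_h\omega_h/\operatorname{tr}X_h$ gives a matrix that lies exactly in $\Omega$ and has the same objective value. Under (A2) or (A3) this matrix is rational. Under (A1) it is represented by the weights and the real algebraic matrices $X_h$. We assume (A1), (A2) or (A3) from now on.

The next lemma is a standard use of the ellipsoid method.

**Lemma 3.2.** *Let $P$ be a nonempty rational polytope given by linear inequalities, and let $z\mapsto c_z$ be a rational linear map from $P$ to linear functions. For rational $\delta\in(0,1]$, one can find in polynomial time either*

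(a) *$X\in K$ with $c_z(X)\le\delta$ for all $z\in P$, or*

(b) *a rational $z\in P$ with $c_z>0$ on $K$.*

**Proof.** The ellipsoid method finds a point of a rational polyhedron, or proves it empty, given a separation routine and a bound on the length of its inequalities. Its time is polynomial in that bound and the dimension [8, Chapter 6]. We run it with the following routine.

A query outside $P$ is cut off by an inequality of $P$. For $z\in P$, call the oracle for $c_z$ with accuracy $\delta/4$, and let $X_z$ be the normalized output. Round it to a matrix $\widetilde X_z$ on a fixed grid, fine enough that $|c_{z'}(X_z-\widetilde X_z)|\le\delta/4$ for all $z'\in P$. If $c_z(\widetilde X_z)\ge3\delta/4$, then $\min_Kc_z\ge\delta/4$, and we stop with (b). Otherwise return the cut $c_{z'}(\widetilde X_z)\ge3\delta/4$ in the variable $z'$. All cuts have polynomial length.

If we never stop with (b), then no point of $P$ satisfies the polynomially many cuts generated. By the minimax theorem, some convex combination $\widetilde X$ of the corresponding $\widetilde X_z$ has $\max_{z'\in P}c_{z'}(\widetilde X)<3\delta/4$. Linear programming finds it. The same combination of the $X_z$ satisfies (a). □

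### 3.2. Approximation within the rank

The following alternative drives the whole scheme. It is related to the duality for min-max fractional programs [4], which leads to the factor $p$. We obtain $r$ from a basis of maximum determinant, the same device that bounds total sensitivity by dimension (compare [9]). A maximum over the empty set is read as zero.

**Lemma 3.3.** *Let $U\subseteq\{1,\dots,p\}$, let $\rho>0$ and $\delta\in(0,1]$ be rational, and let $q_1,\dots,q_L$ be rational linear functions. One can find in polynomial time either*

(a) *$X\in K$ with $g_U(X)\le r\rho+\delta$ and $q_l(X)\le\delta$ for all $l$, or*

(b) *rational $\lambda_i\ge0$, $i\in U$, such that every $X\in K$ with all $q_l(X)\le0$ satisfies*

$$\sum_{i\in U}\lambda_ia_i(X)>\rho\max_{i\in U}\lambda_ib_i(X).\tag{2}$$

*Moreover, (2) implies $g_U(X)>\rho$.*

**Proof.** Apply Lemma 3.2, with accuracy $\delta/(2p\kappa)$, to the functions

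$$c=\sum_{i\in U}\lambda_ia_i-\rho\sum_{j=1}^p\nu_jb_j+\sum_l\mu_lq_l .$$

The variables $\lambda,\nu,\mu$ are nonnegative, their entries sum to one, and they are linked to further variables $\sigma_{ij}$ by

$$\lambda_iB_i=\sum_{j=1}^p\sigma_{ij}B_j,\qquad|\sigma_{ij}|\le\nu_j\qquad(i\in U,\ 1\le j\le p).\tag{3}$$

By (3), $\lambda_ib_i\le\sum_j\nu_jb_j$ on $K$. So outcome (b) of Lemma 3.2 gives (2).

Suppose that outcome (a) returns $X$. Taking $\mu$ to be a unit vector gives $q_l(X)\le\delta$.

Put $\widehat B_j=B_j/b_j(X)$. Among these matrices choose a basis $(\widehat B_j)_{j\in S}$ of their span whose determinant, in some fixed coordinates, has maximum absolute value. By Cramer's rule,

$$\widehat B_i=\sum_{j\in S}\pi_{ij}\widehat B_j,\qquad|\pi_{ij}|\le1 .$$

Set $\lambda_i=1/b_i(X)$ for $i\in U$. For $j\in S$ set $\nu_j=1/b_j(X)$ and $\sigma_{ij}=\pi_{ij}\nu_j$. Set all other variables to zero. Then (3) holds and $c(X)=g_U(X)-r\rho$. The entries of $\lambda,\nu$ sum to at most $2p\kappa$, so after normalizing we get $g_U(X)-r\rho\le\delta$.

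The last assertion follows from $\lambda_ia_i=f_i\cdot\lambda_ib_i$. □

**Theorem 3.4.** *Under (A1), (A2) or (A3), a feasible $X$ with $g(X)\le(1+\epsilon)rv$ can be computed in time polynomial in $N$ and $\log(1/\epsilon)$, for arbitrary $p$ and $r$.*

**Proof.** Use Lemma 3.3 with $U=\{1,\dots,p\}$, no functions $q_l$, and $\delta=\epsilon/(2\kappa^2)$. Outcome (b) certifies $v>\rho$, so it cannot occur at $\rho=p\kappa^2$. Bisection on $[\kappa^{-2},p\kappa^2]$ therefore finds $\rho\le v+\delta$ with outcome (a). Then $g(X)\le r\rho+\delta\le rv+2r\delta\le(1+\epsilon)rv$. □

With $\epsilon=1$, the proof also gives a rational number $\tau_0=r\rho+\delta$ with

$$v\le\tau_0\le2rv.\tag{4}$$

### 3.3. Guessing the relative sizes of the denominators

We describe the scheme as a procedure that may *guess* bits of information about $X^*$. The guesses will be removed by enumeration, so we must count them.

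**Lemma 3.5.** *Let $u_1,\dots,u_h$ be given rational functions in the linear span of the $b_i$, and let $Y$ be an unknown matrix with all $|u_i(Y)|\le1$. For $\gamma\in(0,1]$, all $u_i(Y)$ can be computed within $\gamma$ in polynomial time from $O(r\log(2r/\gamma))$ correctly guessed bits.*

**Proof.** We compute an approximate barycentric spanner, as in [2]. Start with a basis of the span of the $u_i$, chosen among them. While some $u_i$ has a coefficient of absolute value above $2$, exchange it for the corresponding basis element. Each exchange at least doubles the absolute determinant, so there are polynomially many. Finally, guess the values at $Y$ of the at most $r$ basis functions within $\gamma/(2r)$. □

Put $\beta_{is}=b_i^*/b_s^*\in[\kappa^{-2},\kappa^2]$. Call $\alpha>0$ an *$\eta$-estimate* of $\beta$ if $\alpha\le\beta\le(1+\eta)\alpha$.

**Lemma 3.6.** *Let $s$ be an index, $I$ an index set, and let $M\ge1$ and $\eta_i\in(0,1]$ be rational. Given rational $M\eta_i$-estimates $\alpha_i$ of $\beta_{is}$ for $i\in I$, one can compute $\eta_i$-estimates of length $O(\log(\kappa/\eta_i))$ in polynomial time from $O(r\log(2rM))$ correctly guessed bits.*

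**Proof.** Take $Y=X^*/b_s^*$ and $u_i=(b_i-\alpha_ib_s)/(M\eta_i\alpha_i)$, so that $u_i(Y)\in[0,1]$. Lemma 3.5 with $\gamma=1/(8M)$ gives numbers $\widetilde\beta_i$ with

$$|\widetilde\beta_i-\beta_{is}|\le\eta_i\alpha_i/8\le\eta_i\beta_{is}/8 .$$

Since $1+\eta_i/4\le(1+\eta_i)(1-\eta_i/8)$, every point of the interval $[\widetilde\beta_i/(1+\eta_i/4),\ \widetilde\beta_i/(1+\eta_i/8)]$ is an $\eta_i$-estimate. The interval has length at least $\eta_i/(16\kappa^2)$, so it contains a dyadic number of the stated length. □

The number of guessed bits depends on neither $|I|$ nor the $\eta_i$.

### 3.4. The scheme

With $\tau_0$ from (4), set

$$J=\lceil\log_2(8r^2/\epsilon)\rceil,\qquad\tau_j=2^{-j}\tau_0,\qquad\xi=\frac1{24r},\qquad\delta=\frac{\tau_J}{16\kappa(\tau_0+r)} .$$

The procedure works in rounds $j=0,\dots,J$. It partitions $\{1,\dots,p\}$ into a set $U$ of untreated indices and some *clusters*. Let $R$ be the union of the clusters, and let $j(i)$ be the round in which $i\in R$ left $U$. In round $j$ the tolerance of $i$ is

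$$\eta_i=\xi\,4^{\,j(i)-j}.$$

Each cluster $I$ stores a base index $s(I)$, numbers $\alpha_i$ for $i\in I$, and a number $t_I$. The following invariants hold in round $j$.

- **(I1)** There are at most $r$ clusters, and $g_U^*\le\tau_j$. For each $h\le j$, the indices with $j(i)=h$ satisfy $\sum_if_i^*\le\tau_h$.
- **(I2)** For $i\in I$, the number $\alpha_i$ is an $\eta_i$-estimate of $\beta_{i,s(I)}$.
- **(I3)** $g_I^*\le t_I\le g_I^*+\xi\tau_j$.

A cluster $I$ with base $s$ imposes the linear constraints

$$\alpha_ib_s(X)-b_i(X)\le0\quad(i\in I),\qquad\sum_{i\in I}\frac{a_i(X)}{\alpha_i}-(t_I+2\xi\tau_j)\,b_s(X)\le0.\tag{5}$$

**Lemma 3.7.** *Assume (I1)–(I3). Then $X^*$ satisfies (5) for every cluster. If $X\in K$ violates each of these constraints by at most $\delta$, then $g_R(X)\le g_R^*+\tau_j/4$.*

**Proof.** By (I1),

$$\sum_{i\in R}\eta_if_i^*\le\xi\sum_{h\le j}4^{h-j}\tau_h\le2\xi\tau_j .$$

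The first constraints in (5) hold at $X^*$ by (I2). The last one holds because

$$\sum_{i\in I}\frac{a_i^*}{\alpha_ib_s^*}\le\sum_{i\in I}(1+\eta_i)f_i^*\le t_I+2\xi\tau_j .$$

For $X$ as stated we have $\alpha_ib_s(X)\le(1+\kappa\delta)b_i(X)$. Hence $g_I(X)\le(1+\kappa\delta)(t_I+2\xi\tau_j+\kappa\delta)$. Sum over the clusters, and use (I3), $g_R^*\le\tau_0$ and $\kappa\delta\le1/16$:

$$g_R(X)\le(1+\kappa\delta)\Big(g_R^*+\frac{\tau_j}8+r\kappa\delta\Big)\le g_R^*+\frac{\tau_j}8+2\kappa\delta(\tau_0+r)\le g_R^*+\frac{\tau_j}4 .\qquad\square$$

In the algorithm, Lemma 3.3 is always called with the current $U$, the constraints (5) of all clusters, and the above $\delta$. Note that $\delta\le\tau_J/8$.

**Algorithm 1.** Start with $j=0$, $U=\{1,\dots,p\}$ and no clusters.

**Step 1.** If $j=J$, go to Step 5. Otherwise guess whether $g_U^*>\tau_j/2$. If so, go to Step 2, and if not, go to Step 4.

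**Step 2 (new cluster).** Call Lemma 3.3 with $\rho=\tau_j/(8r)$ to obtain $\lambda$. Define

$$\theta_i=\frac{\lambda_ib_i^*}{\max_{h\in U}\lambda_hb_h^*}\quad(i\in U),\qquad\gamma=\frac1{48r}.$$

By Lemma 3.5, compute $\widetilde\theta_i$ within $\gamma$ of $\theta_i$. Move $I=\{i\in U\mid\widetilde\theta_i\ge2\gamma\}$ from $U$ into a new cluster, with any base $s\in I$. Starting from the numbers $\gamma\lambda_s/\lambda_i$, use Lemma 3.6 to obtain $\xi$-estimates $\alpha_i$ of $\beta_{is}$. Guess a multiple $t_I$ of $\xi\tau_j$ satisfying (I3).

**Step 3 (merging).** If there are now $r+1$ clusters, do the following.

1. Compute a nontrivial relation $\sum_Ic_IB_{s(I)}=0$.
2. Guess the two clusters for which $c_Ib^*_{s(I)}$ is largest and smallest. Name them $I$ and $I'$ so that $e(I')\le e(I)$, where $e(I)=\min_{i\in I}j(i)$. Let $s,s'$ be their bases.
3. Guess a $\xi4^{e(I)-j}$-estimate $\alpha$ of $\beta_{ss'}$.
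4. Starting from the numbers $\alpha\alpha_i$, use Lemma 3.6 to obtain $\eta_i$-estimates of $\beta_{is'}$ for $i\in I$.
5. Absorb $I$ into $I'$. Guess which of $t_I+t_{I'}$ and $t_I+t_{I'}-\xi\tau_j$ satisfies (I3) for the union.

In either case, return to Step 1.

**Step 4 (next round).** Increase $j$ by one. In each cluster, restore (I2) by Lemma 3.6 with $M=4$, and guess which of $t_I$ and $t_I-\xi\tau_j$ satisfies (I3). Return to Step 1.

**Step 5.** Call Lemma 3.3 with $\rho=\tau_J$ and output the resulting $X$.

**Theorem 3.8.** *Under (A1), (A2) or (A3), a $(1+\epsilon)$-approximate solution of (FSDP) can be computed in time $(2r/\epsilon)^{O(r^2\log2r)}N^{O(1)}$, for arbitrary $p$. The degree in $N$ depends only on $m$ under (A1), and is absolute otherwise.*

**Proof.** We first follow the run in which all guesses are correct. The invariants hold initially by (4).

*Step 2.* Outcome (a) of Lemma 3.3 is impossible here. By Lemma 3.7 it would give $X\in K$ with

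$$g(X)\le g_R^*+\frac{\tau_j}4+r\rho+\delta\le g_R^*+\frac{\tau_j}2<g_R^*+g_U^*=v .$$

So we obtain $\lambda$, and (2) holds at $X^*$. In particular $\lambda\ne0$, the numbers $\theta_i\in[0,1]$ are defined, and

$$\sum_{i\in U}\theta_if_i^*>\frac{\tau_j}{8r}.$$

Lemma 3.5 applies with $u_i=\lambda_ib_i$ and $Y=X^*/\max_h\lambda_hb_h^*$. The indices not selected have $\theta_i<3\gamma=1/(16r)$, so they contribute at most $\tau_j/(16r)$ to this sum. Therefore

$$g_I^*>\frac{\tau_j}{16r}.\tag{6}$$

The selected indices have $\theta_i\in[\gamma,1]$, and $\beta_{is}=(\theta_i/\theta_s)(\lambda_s/\lambda_i)$. Hence $\gamma\lambda_s/\lambda_i$ is a $\gamma^{-2}$-estimate of $\beta_{is}$, and Lemma 3.6 applies with $M=\gamma^{-2}/\xi$. As $g_I^*\le\tau_j$, there are $O(r)$ candidates for $t_I$. The step uses $O(r\log2r)$ bits.

*Step 3.* The relation exists because the $B_i$ span a space of dimension $r$. The $r+1$ numbers $c_Ib^*_{s(I)}$ sum to zero and are not all zero. So the largest is positive, the smallest is negative, and their absolute values agree within a factor $r$. This gives

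$$\frac1r\Big|\frac{c_{I'}}{c_I}\Big|\le\beta_{ss'}\le r\Big|\frac{c_{I'}}{c_I}\Big| .$$

Guessing $\alpha$ on a uniform grid in this interval takes $O(\log2r+j-e(I))$ bits.

For $i\in I$ we have $\xi4^{e(I)-j}\le\eta_i\le1$. Thus $\alpha\alpha_i$ is a $3\eta_i$-estimate of $\beta_{is'}=\beta_{is}\beta_{ss'}$, and Lemma 3.6 applies with $M=3$. The sum $t_I+t_{I'}$ exceeds $g^*_{I\cup I'}$ by at most $2\xi\tau_j$, so one of the two candidates satisfies (I3). The step uses $O(r\log2r+j-e(I))$ bits and restores the bound of $r$ clusters.

*Step 4.* A round ends only when $g_U^*\le\tau_{j+1}$. The indices removed in any round were in $U$ when it began. Hence (I1) persists. The tolerances in (I2) and (I3) shrink by factors $4$ and $2$, which the step compensates using $O(r^2\log2r)$ bits.

*Step 5.* Since $X^*$ satisfies (5) and $g_U^*\le\tau_J$, outcome (b) is impossible. By Lemma 3.7 and (4), the output satisfies

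$$g(X)\le g_R^*+\frac{\tau_J}4+r\tau_J+\delta\le v+2r\tau_J\le(1+\epsilon/2)v.\tag{7}$$

*Number of guessed bits.* By (6), Steps 2 and 3 occur at most $8r$ times per round. Apart from the terms $j-e(I)$, each round therefore uses $O(r^2\log2r)$ bits.

A merge always preserves the older cluster, so $e(I)$ is the round in which $I$ was created. When $I$ is absorbed, $j-e(I)$ is the number of executions of Step 4 that it has survived. At most $r$ clusters are present at each execution. The terms $j-e(I)$ thus sum to at most $rJ$, and the total number of bits is at most

$$\Lambda=O(r^2J\log2r).$$

*Running time.* Between steps we store only index data, the rounded estimates from Lemma 3.6, and multiples $t_I\le2\tau_0$ of $\xi\tau_j$. These have length polynomial in $N$ and $J$. In particular, encoding lengths do not compound from step to step, and the correct run takes time polynomial in $N$ and $J$.

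Now run the procedure for each of the $2^\Lambda$ bit strings. Abort a run if an instruction is undefined or if it exceeds the time bound of the correct run. Every output is feasible, whether or not the guesses were correct. Evaluate $g$ at each output within $\epsilon/(4\kappa^2)\le\epsilon v/4$, and keep the best. By (7) it is $(1+\epsilon)$-approximate. Finally, $2^\Lambda=(2r/\epsilon)^{O(r^2\log2r)}$. □

### 3.5. Two extensions

The numerators can take over the role of the denominators. Define

$$\widehat r:=\min\big\{\dim\operatorname{span}\{D_1,\dots,D_p\}\ \big|\ D_i\in\{A_i,B_i\}\big\}\le r .$$

**Theorem 3.9.** *Theorem 3.8 holds with $\widehat r$ in place of $r$.*

**Proof.** An optimal choice of the $D_i$ is found by branching. Start with the zero subspace. Whenever some $i$ has neither $A_i$ nor $B_i$ in the current subspace, try adding each of them. Increasing the allowed depth until a branch succeeds takes time $2^{\widehat r}N^{O(1)}$.

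Next, Theorems 3.4 and 3.8 remain valid if each numerator $a_i$ is the maximum of a given finite list $H_i$ of rational linear functions, with $\kappa^{-1}\le a_i\le\kappa$ on $K$. Indeed, linearity of $a_i$ was needed only to apply Lemma 3.2 in Lemma 3.3. There, including the constraints (5), the function $c$ equals $\sum_i\omega_ia_i$ plus a linear function, where each $\omega_i\ge0$ depends linearly on $(\lambda,\mu)$. Replace $\omega_ia_i$ by $\sum_{\varphi\in H_i}\omega_{i\varphi}\varphi$, with new variables $\omega_{i\varphi}\ge0$ summing to $\omega_i$. At each $X$, the maximum over the new variables is the original $c(X)$. Both outcomes of Lemma 3.2 therefore have the same consequences as before.

Now suppose $D_i=A_i$. For $t>0$,

$$\frac{2ta_i-t^2b_i}{a_i}=f_i\Big(1-\big(1-t/f_i\big)^2\Big).$$

Let $L=\lceil2/\epsilon\rceil$. Let $t$ range over the numbers $2^h(1+l/L)$, with integers $|h|\le2\log_2\kappa+1$ and $0\le l<L$. At each point of $K$, some such $t$ has $|1-t/f_i|\le1/L$. So $\max_t(2ta_i-t^2b_i)/a_i$ lies between $(1-\epsilon^2/4)f_i$ and $f_i$.

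Replace $f_i$ by this ratio, and $\kappa$ by $2\kappa^3$. The new denominators span a space of dimension $\widehat r$, and the lists have size polynomial in $N$ and $1/\epsilon$. A $(1+\epsilon/2)$-approximate solution of the new problem is $(1+\epsilon)$-approximate for (FSDP). □

When the denominators have a nonnegative factorization, one round of guessing is enough.

**Theorem 3.10.** *Assume (A1), (A2) or (A3). Suppose that the input includes rational $E_1,\dots,E_k\succ0$ and $w_{il}\ge0$ with $B_i=\sum_lw_{il}E_l$. Then a $(1+\epsilon)$-approximate solution can be computed in time $(28/\epsilon)^k(N/\epsilon)^{O(1)}$.*

**Proof.** Put $e_l(X)=\operatorname{tr}(E_lX)$, and enlarge $\kappa$ so that $\kappa^{-1}\le e_l\le\kappa$ on $K$. Define

$$\sigma_{il}^*=w_{il}e_l^*/b_i^*,\qquad t_l^*=\sum_i\sigma_{il}^*f_i^* .$$

Then $\sum_l\sigma^*_{il}=1$ and $\sum_lt_l^*=v$.

By (4), one of $O(\log2r)$ numbers $\widehat v=2^{-j}\tau_0$ lies in $[v,2v]$. Guess it, and guess the numbers $t_l$ obtained by rounding $t_l^*$ up to multiples of $\epsilon\widehat v/(8k)$. The integer multipliers sum to at most $9k/\epsilon$, so there are at most $(28/\epsilon)^k$ choices for each $\widehat v$. Also $\sum_lt_l\le(1+\epsilon/4)v$.

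Let $L=\lceil16k/\epsilon\rceil$ and $\chi=1-k/L$. Apply Lemma 3.2, with accuracy $\epsilon/(16(4p+k)\kappa^3)$, to

$$c=\sum_i\lambda_ia_i-\sum_lt_lu_le_l .$$

The variables $\lambda_i,\mu_i,z_{il},u_l$ are nonnegative, sum to one, and satisfy

$$\lambda_i\le\chi\mu_i-\sum_lz_{il},\qquad w_{il}(\sigma\mu_i-z_{il})\le\sigma^2u_l\quad\text{for }\sigma\in\{0,\tfrac1L,\dots,1\}.\tag{8}$$

Round each $\sigma_{il}^*$ down to this grid, obtaining $\sigma_{il}$ with $\sum_l\sigma_{il}\ge\chi$. Then (8) gives

$$\lambda_i\le\sum_l(\sigma_{il}\mu_i-z_{il})\le\sum_{l:\,w_{il}>0}\frac{(\sigma_{il}^*)^2u_l}{w_{il}}=\sum_l\frac{\sigma^*_{il}u_le_l^*}{b_i^*}.$$

Hence $c(X^*)\le\sum_l(t_l^*-t_l)u_le_l^*\le0$, and outcome (b) is impossible.

Let $X$ be the point returned. With all functions evaluated at $X$, take

$$u_l=1/e_l,\qquad\mu_i=2\chi/b_i,\qquad z_{il}=w_{il}e_l\mu_i^2/4,\qquad\lambda_i=\chi^2/b_i .$$

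These values satisfy (8) and sum to at most $(4p+k)\kappa$. After normalizing, we obtain $\chi^2g(X)-\sum_lt_l\le\epsilon v/16$. Since $\chi^2\ge1-\epsilon/8$, this gives $g(X)\le(1+\epsilon/2)v$. Enumerate the guesses and select the best output as in Theorem 3.8. □

## 4. Conclusions

The FPTAS of [13] requires a fixed number of ratios and of constraints. We have shown that, under any of (A1)–(A3), the number of ratios can be arbitrary and the nonconvexity costs only a factor depending on $\epsilon$ and the rank of the denominators. That factor is polynomial in $1/\epsilon$ for each rank and independent of the number of ratios and the bit length. The rank also bounds, up to $1+\epsilon$, the approximation ratio attainable in polynomial time.

We leave open whether the exponent $O(r^2\log2r)$ can be lowered to $O(r)$ while keeping the degree in $N$ independent of $r$. Theorem 3.10 shows that it can when the denominators are given as nonnegative combinations of $O(r)$ positive definite matrices.
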